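# The Optimal Exponent for Estimating the Size of Balanced Branch-and-Bound Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many nodes of a Branch-and-Bound (B&B) tree must be solved before its size $m$ can be estimated. We consider trees that do not depend on the order of the search, and in which the leaf counts of sibling subtrees differ by at most a fixed factor $r\ge 2$. In the worst case, the answer is $m^{\theta(r)+o(1)}$, where
$$\theta(r)=1-H\!\left(\log_r\tfrac{1+r}{2}\right)$$
and $H$ is the binary entropy. For example, $\theta(100)\approx 0.39$. We first prove that with a smaller exponent, no online estimator guarantees any constant factor, whichever nodes it selects. Under the randomized Strong Exponential Time Hypothesis, the same lower bound holds for the running time of estimators that read the mixed-integer program. Second, we give a randomized estimator that selects some of the nodes itself and attains this exponent with relative error $o(1)$. For the same trees, we determine the exponent for every error factor $m^\delta$. We also find the value of $\delta$ below which estimation is $\mathcal{NP}$-hard and above which one random dive suffices.

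## 1 Introduction

An estimate of the size of a Branch-and-Bound (B&B) tree is most useful early in the search. Hendel, Anderson, Le Bodic and Pfetsch [9] compare and combine online estimates for Mixed-Integer Programs (MIPs). One of their best individual measures is the *tree weight* [12, 1], which presumes that every branching splits the remaining work evenly. They also prove that no polynomial-time algorithm estimates the tree size within a factor of 2, unless $\mathcal P=\mathcal{NP}$. They conclude that an online 2-approximation must first visit superpolynomially many nodes.

This leaves open how many nodes are needed. Moreover, the hard trees of [9] split perfectly evenly. They are complete binary trees whose depth encodes the unknown optimal value, and once that value is known, one dive reveals their size. In this article, we study the difficulty that remains when the optimal value is known: if the even split presumed by the tree weight can be wrong by a factor of $r$ at every node, how early can any method estimate the size?

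The classical method is due to Knuth [13], who averages over random dives. Purdom [18] and Chen [5] refined it, and Stockmeyer [20] studied the limits of sampling on unrestricted trees. Knuth's method is a form of importance sampling, whose sample size is governed by a Kullback–Leibler divergence [4]. Sinclair and Jerrum [19] showed that rough estimates of all subtree sizes can be turned into accurate ones efficiently. A bound on sibling ratios does not supply sufficiently good estimates, because its errors multiply along a path. Zhu and Lu [22] study such compounding errors in a related sampling model. For a local error $\varepsilon$ and depth $T$, their lower and upper bounds grow like $(1+\varepsilon)^{2T/3}$ and $(1+\varepsilon)^{6T}$.

The closest hardness results are those of Gläser and Pfetsch [8], who consider smallest trees and specific branching rules. For smallest trees on $n$ binary variables, they exclude a factor $2^{(1/2-\varepsilon)n}$ in polynomial time unless $\mathcal P=\mathcal{NP}$. Under the Strong Exponential Time Hypothesis (SETH), they exclude a factor $2^{n/5}$ in time $2^{(1/5-\varepsilon)n}$. These results place no restriction on the shape of the tree. We are not aware of earlier matching bounds for trees of bounded imbalance.

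Our results concern trees of size $m$ that are $r$-balanced and independent of the search order. We contribute:

- a proof that an online estimator needs $m^{\theta(r)-o(1)}$ nodes to reach any constant factor, and that under randomized SETH every algorithm needs this much time (Theorem 5);
- an online estimator that has relative error $o(1)$ after $m^{\theta(r)+o(1)}$ nodes, without knowing $r$ (Theorem 10);
- matching exponents for every error factor $m^\delta$ (the same two theorems);
- an explicit $\delta_r>0$ such that a factor $m^\delta$ is $\mathcal{NP}$-hard to achieve for $\delta<\delta_r$ and is achieved by one random dive for $\delta>\delta_r$ (Theorem 6 and Proposition 11).

Existing methods are far from this limit. For $r=10$, Knuth's method can require more dives than the tree has nodes. The tree weight under depth-first search can be off by a factor of 2 after a constant fraction of the search. The optimal number of nodes is about $m^{0.174}$.

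Section 2 introduces the model and the exponents. The lower bounds are proven in Section 3, and the matching estimator is developed in Section 4. Section 5 compares it with earlier methods.

## 2 Balanced Trees and Online Estimators

We consider finite trees in which every inner node has two children. Nodes are binary strings, and the children of $v$ are $v0$ and $v1$. We write $|v|$ for the number of leaves in the subtree of $v$. A tree with $N$ leaves has $m=2N-1$ nodes.

We assume throughout that the tree does not depend on the order in which its nodes are solved. This holds if branching decisions depend only on the node, and the instance is infeasible or its optimal value is given as a cutoff. In the lower bounds, *B&B* means the plain LP-based algorithm, which branches on a fractional integer variable and uses no presolving, propagation or cuts.

An *online estimator* is a randomized procedure that repeatedly selects an open node to be solved. It observes the search state, i.e., the tree explored so far and its primal and dual bounds. After $k$ solved nodes it reports an estimate $\hat m_k$. All measures, forecasts and learned models of [9] are functions of these observations. As in [9], we measure the error by the normalized ratio
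$$E(\hat m,m)=\max\{\hat m/m,\ m/\hat m\}.$$

**Definition 1** (Balance). *A tree is $r$-balanced if $1/r\le |v0|/|v1|\le r$ for every inner node $v$.*

These are the trees of bounded balance of Nievergelt and Reingold [17]. For $r<2$, induction shows that only complete trees qualify. We therefore fix a rational $r\ge2$ and put
$$\alpha:=\frac1{1+r}\le\frac13 .$$
Every child then has at least an $\alpha$-fraction of the leaves of its parent. Hence every leaf has depth $\Theta(\log m)$. Here and below, $\log$ has base 2, and implied constants may depend on $r$ and on other fixed parameters.

For $\lambda\in[0,1]$, define
$$\mu(\lambda):=1-\log\big(\alpha^\lambda+(1-\alpha)^\lambda\big).$$
With $\xi=r^\lambda/(1+r^\lambda)$, differentiation gives
$$\mu'(\lambda)=\log(1+r)-\xi\log r,\qquad \mu(\lambda)-\lambda\mu'(\lambda)=1-H(\xi). \tag{1}$$
Thus $\mu$ is concave and increases from $\mu(0)=0$ to $\mu(1)=1$. Its slope decreases from
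$$\kappa_r:=\log\frac{1+r}{\sqrt r}>1$$
to $H(\alpha)<1$.

For a rational $\delta\in[0,1)$, the exponent that belongs to the error factor $m^\delta$ is
$$\tau(r,\delta):=\max_{0\le\lambda\le1}\big(\beta\mu(\lambda)-\lambda\big),\qquad\text{where }\beta:=\frac{1-\delta}{1+\delta}. \tag{2}$$
It is positive exactly if $\beta\kappa_r>1$, i.e., if $\delta<\delta_r:=(\kappa_r-1)/(\kappa_r+1)$. In that case, (1) yields
$$\tau(r,\delta)=\beta\Big(1-H\Big(\log_r\frac{1+r}{2^{1/\beta}}\Big)\Big).$$
In particular, $\tau(r,0)=\theta(r)$. By (2), this number is the Chernoff information [6] between a fair coin and a coin with success probability $\alpha$. It lies strictly between 0 and 1 and tends to 1 as $r\to\infty$.

## 3 Hardness of Estimating the Size of Balanced Trees

In this section, we construct large balanced trees that agree with a small complete tree on almost all paths. We then index many such trees by keys, so that a solved node carries information about only a few keys. Finally, we realize the trees by MIPs.

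### 3.1 A Specific Family of Trees

Fix integers $d\ge1$ and $U\ge2^d$, and let $T_0$ be the complete tree of depth $d$. An *orientation* declares one child of each inner node of $T_0$ *light* and the other *heavy*.

Given an orientation, we distribute $U$ leaves from the top down. Set $s(\text{root})=U$. For a node $v$ of depth $i<d$, set
$$s(\text{light child of }v):=\max\big\{2^{d-i-1},\ \lceil\alpha\, s(v)\rceil\big\},$$
and give the rest of $s(v)$ to the heavy child. Then replace each node $w$ of depth $d$ by the *halving tree* with $s(w)$ leaves. In a halving tree, every node with $s\ge2$ leaves has children with $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$ leaves.

Call $\ell\in\{0,\dots,d\}$ *small* if $3U\alpha^\ell(1-\alpha)^{d-\ell}\ge1$.

**Proposition 2.** *The resulting tree is $r$-balanced and has $U$ leaves. If a node $w$ of depth $d$ is not a leaf, then the number of light steps on the path to $w$ is small.*

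*Proof.* We show by induction that $s(v)\ge2^{d-i}$ at depth $i$. Since $\lceil s/3\rceil\le\lfloor s/2\rfloor$ for all integers $s\ge2$, the light child receives at most $\lfloor s(v)/2\rfloor$. Both children therefore receive at least $2^{d-i-1}$ and at least $\alpha s(v)$. As halving trees are 2-balanced, the first statement follows.

If $s(v)=2^{d-i}$, then all depth-$d$ descendants of $v$ receive 1. Thus $s(w)\ge2$ implies $s(v)>2^{d-i}$ along the entire path to $w$. At a light step from depth $i$ on this path, we must then have $\alpha s(v)>2^{d-i-1}$. Such a step multiplies $s$ by at most $\alpha(1+2^{-(d-i-1)})$. A heavy step multiplies it by at most $1-\alpha$. Since $\prod_{t\ge0}(1+2^{-t})\le2e<6$, a path with $\ell$ light steps satisfies
$$2\le s(w)\le6\,U\alpha^\ell(1-\alpha)^{d-\ell}. \qquad\square$$

For every $\lambda\in[0,1]$, the binomial theorem gives
$$2^{-d}\sum_{\ell\text{ small}}\binom d\ell\le2^{-d}\sum_{\ell=0}^d\binom d\ell\big(3U\alpha^\ell(1-\alpha)^{d-\ell}\big)^\lambda\le3\,U^\lambda2^{-d\mu(\lambda)}.$$
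Consequently,
$$2^{-d}\sum_{\ell\text{ small}}\binom d\ell\le\frac3{Z^*},\qquad\text{where }Z^*:=\max_{0\le\lambda\le1}2^{d\mu(\lambda)}U^{-\lambda}\le 2^d. \tag{3}$$

### 3.2 Keys and Instances

A random orientation would suffice against online estimators. For computational hardness, we need about $Z^*$ orientations that can be decoded efficiently. We use the fact that the orientation at a node may depend on the path to that node. This is coding with feedback [3], and the even splitting of lists below is a known device from liar games, see [7].

**Proposition 3.** *For every integer $1\le Z\le Z^*$ there are orientations indexed by keys $z\in\{1,\dots,Z\}$, with size functions $s_z$ and trees $T_z$, that have the following property. For each node $w$ of depth $d$, there is a set $S(w)$ of at most $(d+2)^2$ keys such that $s_z(w)=1$ for all $z\notin S(w)$. The set $S(w)$ and the values $s_z(w)$ for $z\in S(w)$ are computable in time polynomial in $d$ and $\log U$.*

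*Proof.* We maintain an ordered list $Q(v,\ell)$ of the keys for which the path to $v$ has $\ell$ light steps. At the root, the list for $\ell=0$ is $(1,\dots,Z)$ and all others are empty. Keys in odd positions of a list at $v$ declare $v0$ heavy, and keys in even positions declare $v1$ heavy. For a child $v'$ of $v$, the list $Q(v',\ell)$ consists of the keys of $Q(v,\ell)$ for which $v'$ is heavy, followed by the keys of $Q(v,\ell-1)$ for which $v'$ is light. Hence
$$\#Q(v',\ell)\le\tfrac12\big(\#Q(v,\ell)+\#Q(v,\ell-1)\big)+1 .$$
By induction, $\#Q(v,\ell)\le Z2^{-i}\binom i\ell+i$ at depth $i$.

Let $S(w)$ be the union of the lists $Q(w,\ell)$ with small $\ell$. By (3), it has at most $3+d(d+1)\le(d+2)^2$ elements. By Proposition 2, it contains every key with $s_z(w)\ge2$.

To compute $S(w)$, first compute the lengths of all lists along the path to $w$. Given these lengths, a position in a list determines the list and position of the same key at the parent. Tracing a position back to the root yields the key and its light steps, and hence $s_z(w)$. $\square$

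**Proposition 4.** *Let $T$ be a tree of height at most $n$ whose root is an inner node. Suppose that for each $1\le i<n$ we are given a Boolean circuit that recognizes the inner nodes among the strings of length $i$. Then one can construct in polynomial time an infeasible MIP with $n$ binary variables whose B&B tree is $T$, for every branching and node selection rule. The LP value at an inner node $v$ depends only on the string $v$.*

*Proof.* Take binary variables $x_1,\dots,x_n$ and continuous variables $y_i$ with $0\le y_i\le\min\{x_i,1-x_i\}$. Feed $x_1,\dots,x_i$ into the $i$th circuit. Represent each gate by a continuous variable $g\in[0,1]$, with $g=1-a$ for a negation and $a+b-1\le g\le\min\{a,b\}$ for a conjunction. These constraints are satisfiable for all inputs in $[0,1]$, and they force the correct values for Boolean inputs. Let $o_i$ be the output of the $i$th circuit, and let $o_n:=0$. The MIP is
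$$\min\ \sum_{i=1}^n i\,x_i\qquad\text{s.t.}\qquad o_i+2(y_1+\dots+y_i)\ge1\quad(i=1,\dots,n),$$
together with the constraints above.

Fix $x_1,\dots,x_i$ to a node $v$ of $T$. Then $y_1=\dots=y_i=0$. If $v$ is a leaf, then $o_i=0$ and the LP is infeasible. If $v$ is an inner node, the first $i$ constraints hold, and the last one forces $x_{i+1}+\dots+x_n\ge\frac12$. Setting $x_{i+1}=y_{i+1}=\frac12$ and all later $x$- and $y$-variables to 0 is feasible, and this is the only optimal choice of $x$. Thus $x_{i+1}$ is the only branching candidate, and the claim follows by induction on the depth. $\square$

### 3.3 Hardness Results

We use SETH [10] for randomized algorithms through the following consequence. For no $\varepsilon>0$ can a bounded-error algorithm decide the satisfiability of CNF formulas $\varphi$ with $\nu$ variables in time $2^{(1-\varepsilon)\nu}\operatorname{poly}(|\varphi|)$.

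**Theorem 5.** *Let $0\le\tau'<\tau(r,\delta)$ and $C\ge1$. Call an estimate accurate if $E(\hat m,m)\le Cm^\delta$.*

1. *For every online estimator, there are arbitrarily large $r$-balanced B&B trees with a step $k\in[m^{\tau'},m]$ at which $\hat m_k$ is accurate with probability less than $2/3$.*
2. *Under randomized SETH, no algorithm takes a MIP $I$ and an integer $k$, runs in time $k\cdot\operatorname{poly}(|I|)$, and is accurate with probability at least $2/3$ whenever the B&B tree of $I$ is $r$-balanced and $k\ge m^{\tau'}$.*

*Proof.* Write $\tau=\tau(r,\delta)$ and let $U=2^{\lceil d/\beta\rceil+c_0}$. Choose the integer constant $c_0$ so large that $C\,2^{(d+1)(1+\delta)}<U^{1-\delta}/C$ for all $d$. Then no estimate is accurate both for $T_0$ and for a tree with $U$ leaves. Since $2^d=\Theta(U^\beta)$, equations (2) and (3) give $Z^*=\Theta(U^\tau)$. Let $k=\lceil(2U)^{\tau'}\rceil$, so that $k\ge m^{\tau'}$ for $T_0$ and for every $T_z$.

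For the first statement, take $Z=\lfloor Z^*\rfloor$ and realize all trees by Proposition 4. We have $k(d+2)^2=o(Z)$, and in particular $k<2^d$ for large $d$. Fix the random bits of the estimator and run it on $T_0$ for $k$ steps. Its run on $T_z$ is identical unless $z\in S(w)$ for one of the solved nodes $w$ of depth $d$. This excludes at most $k(d+2)^2$ keys. By averaging, there is a key $z$ for which the two runs differ with probability $o(1)$. The probabilities of being accurate on $T_0$ and on $T_z$ therefore sum to at most $1+o(1)$.

For the second statement, let $\varphi$ have $\nu$ variables. Valiant and Vazirani [21] construct in randomized polynomial time a circuit $\varphi'$ on the same variables, by adding parity constraints to $\varphi$. If $\varphi$ is unsatisfiable, so is $\varphi'$. Otherwise, $\varphi'$ has exactly one solution with probability $\Omega(1/\nu)$.

Choose a rational $\tau''\in(\tau',\tau)$ and put $d=\lceil\beta\nu/\tau''\rceil$. Then $U=\Theta(2^{\nu/\tau''})$. For large $\nu$, we thus have $2^\nu\le Z^*$ and $k=O(2^{\nu\tau'/\tau''})$. Identify the $Z=2^\nu$ keys with the assignments. Replace each leaf $w$ of $T_0$ by the halving tree with
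$$1+\sum_{z\in S(w),\ \varphi'(z)=1}\big(s_z(w)-1\big) \tag{4}$$
leaves. The resulting tree has polynomial height, and by Proposition 3 its inner nodes can be recognized in polynomial time. Proposition 4 therefore yields a MIP of polynomial size. Its tree is $T_0$ if $\varphi'$ has no solution, and $T_z$ if $z$ is the only solution.

Generate $\Theta(\nu)$ such MIPs independently. On each, take the median of $\Theta(\nu)$ runs of the assumed algorithm. Declare $\varphi$ satisfiable if some median is not accurate for $T_0$. This decides satisfiability with bounded error in time $2^{\nu\tau'/\tau''}\operatorname{poly}(|\varphi|)$, a contradiction. $\square$

For polynomial time, the assumption $\mathcal P\ne\mathcal{NP}$ suffices.

**Theorem 6.** *Let $\delta<\delta_r$. Unless $\mathcal P=\mathcal{NP}$, no deterministic polynomial-time algorithm achieves $E(\hat m,m)\le 2m^\delta$ on all infeasible mixed-binary programs with an $r$-balanced B&B tree.*

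*Proof.* Choose a rational $\beta'\in(1/\kappa_r,\beta)$. Given a formula $\varphi$ with $\nu$ variables, put $d=\nu^2$, $U=2^{\lceil d/\beta'\rceil}$ and $Z=2^\nu$. Since $\mu'(0)=\kappa_r>1/\beta'$, we have $Z^*=2^{\Omega(d)}\ge Z$ for large $\nu$.

Add up one size function for each key $z$, namely $s_z$ if $z$ satisfies $\varphi$, and that of $T_0$ otherwise. The balance inequalities are linear and homogeneous, so the sum satisfies them. At depth $d$, the sum equals
$$Z+\sum_{z\in S(w),\ \varphi(z)=1}\big(s_z(w)-1\big).$$
Using this number in place of (4) gives a MIP of polynomial size with an $r$-balanced tree. The tree has $2^{d+\nu}$ leaves if $\varphi$ is unsatisfiable, and at least $U$ leaves otherwise. Since $(1-\delta)/\beta'>1+\delta$ and $\nu=o(d)$, an estimate within a factor of $2m^\delta$ separates the two cases for large $\nu$. $\square$

## 4 Estimation of Tree Size via Successive Halving

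We now show that the exponent of Theorem 5 is attained. The estimator samples nodes some levels below the current node and computes cheap lower bounds on their sizes. It then repeatedly discards the less promising half and doubles the effort spent on the rest. A large node may be discarded, but only if many other samples have at least its lower bound. In that case, those samples already show that the tree is large.

The allocation rule is successive halving [11], run for several sample sizes as in Hyperband [15]. We apply it recursively and use its scores to estimate a sum.

### 4.1 The Algorithm

Extend the tree below every leaf by an infinite complete binary tree of virtual nodes, with $|v0|=|v1|=|v|/2$. Leaves and virtual nodes are called *known*, since their size is available as soon as they are reached. A *move* goes from a node to a child, and solves that child if it is an unsolved node of the original tree.

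Fix an integer $j\ge1$. A *sample* below $v$ is a node $u$ reached from $v$ by $j$ uniformly random moves. For all $\lambda\in[0,1]$, it satisfies
$$\alpha^j\le\frac{|u|}{|v|}\le1,\qquad \mathbb E\,|u|=2^{-j}|v|,\qquad \mathbb E\Big(\frac{|u|}{|v|}\Big)^\lambda\ge2^{-j\mu(\lambda)}. \tag{5}$$
The last inequality follows move by move, because concavity gives $\frac12(p^\lambda+(1-p)^\lambda)\ge2^{-\mu(\lambda)}$ for $p\in[\alpha,1-\alpha]$.

Algorithm 1 has two further parameters, an even integer $K$ and a tolerance $\eta$ with $2(2/3)^j\le\eta\le1/8$. Repeated draws of the same node count as different samples.

**Algorithm 1:** $\mathrm{Count}(v,b)$

*Input:* a node $v$ and an integer budget $b\ge0$. *Output:* an estimate of $|v|$.

1. If $v$ is known, return $|v|$.
2. For each *round* $a=0,\dots,\min\{j,b\}$:
   - Draw $K2^a$ independent samples below $v$ and mark them active.
   - For each *stage* $i=0,\dots,a$, call $\mathrm{Count}(u,b-a+i)$ for each of the $K2^{a-i}$ active samples $u$. The *score* of a sample is the largest value returned for it so far. At the end of the stage, deactivate the half of the active samples with the lowest scores.
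   - For $t>0$, let $n_a(t)$ be the number of samples of this round with final score at least $t$.
3. Let $\hat f(t)$ be the maximum of $n_a(t)/(K2^a)$ over the rounds with $n_a(t)\ge K/2$, or 0 if there is no such round.
4. Compute $J=2^j\int_0^\infty\hat f(t)\,dt$ and return $\max\{1,(1-2\eta)J\}$.

The function $\hat f$ is nonincreasing. It estimates $f(t):=\Pr(|u|\ge t)$ for a sample $u$ below $v$, and (5) gives
$$|v|=2^j\int_0^\infty f(t)\,dt. \tag{6}$$

### 4.2 Properties of Algorithm 1

Let $n_a^*(t)$ be the number of samples $u$ of round $a$ with $|u|\ge t$. We call an invocation *typical* if, for all its rounds $a$ and all $t>0$,
$$\big|n_a^*(t)-K2^af(t)\big|\le\eta K\max\{1,\,2^af(t)\}. \tag{7}$$
The size of a sample takes at most $2^j$ values. By Chernoff's bound, an invocation is therefore atypical with probability at most
$$2(j+1)\,2^je^{-\eta^2K/3}. \tag{8}$$
A call is *regular* if it and all its recursive calls are typical. In the following propositions, $h\ge0$ is any integer such that all nodes $hj$ levels below $v$ are known.

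**Proposition 7.** *$\mathrm{Count}(v,b)$ makes at most $2^b\Lambda^h$ moves, where $\Lambda:=2(j+1)^2K$. A regular call returns at most $|v|$.*

*Proof.* Both statements are clear for known nodes, and we use induction on $h$. Each of the at most $j+1$ rounds spends at most $jK2^b$ moves on sampling. Each of its at most $j+1$ stages spends at most $K2^{a-i}2^{b-a+i}\Lambda^{h-1}=K2^b\Lambda^{h-1}$ moves. This proves the first statement.

In a regular call, scores do not exceed sizes, so $n_a(t)\le n_a^*(t)$. Suppose that $n_a(t)\ge K/2$. If $2^af(t)\ge1$, then (7) gives $n_a(t)\le(1+\eta)K2^af(t)$. Otherwise it gives $n_a(t)\le K2^af(t)+2\eta\,n_a(t)$. Hence $(1-2\eta)\hat f\le f$, and the second statement follows from (6). $\square$

We next define a function $c(s,L)$ that describes the budget needed to establish the lower bound $L$ at a node of size $s$. Write $\theta=\theta(r)$ and $A:=\log(1+r)>1$. Let $\lambda^*$ be the point with $\mu'(\lambda^*)=1$, so that $\lambda^*+\theta=\mu(\lambda^*)\le1$. We continue $\mu$ by its tangent at this point:
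$$\bar\mu(\lambda):=\begin{cases}\mu(\lambda),&0\le\lambda\le\lambda^*,\\ \lambda+\theta,&\lambda^*\le\lambda\le1-\theta.\end{cases}$$
The function $\bar\mu$ is concave, is at least $\mu$, has slope in $[1,A]$, and ends at $\bar\mu(1-\theta)=1$. With $Y:=(Aj)^2$, define for $s,L>0$
$$F_{s,L}(\lambda):=\bar\mu(\lambda)\log L-\lambda\log s+Y\Big(2\lambda-\frac{\lambda^2}2\Big),\qquad \log c(s,L):=\max_{0\le\lambda\le1-\theta}F_{s,L}(\lambda).$$
The last term of $F_{s,L}$ smooths the maximum, as in [16]. It also moves the maximizer to the right endpoint when $L$ is close to $s$.

**Proposition 8.** *The function $c$ has the following properties.*

1. *It is at least 1, nonincreasing in $s$, and satisfies $c(s,yL)\le y\,c(s,L)$ for $y\ge1$.*
2. *If $L\ge1$ and $\lambda$ maximizes $F_{s,L}$, then for all $t\in[\alpha^js,s]$,*
$$c(t,2^{-j}L)\le2\,c(s,L)\,2^{-j\bar\mu(\lambda)}(s/t)^\lambda.$$
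3. *If $L\ge\max\{1,\alpha^js\}$, then this maximizer is $\lambda=1-\theta$.*
4. *For $s\ge1$, we have $c(s,s^\beta)\le2^{2Y}s^{\tau(r,\delta)}$.*

*Proof.* The first property follows from $F_{s,L}(0)=0$, $\lambda\ge0$ and $\bar\mu\le1$.

For the second, $\bar\mu(\cdot)\log L$ is concave, so maximality of $\lambda$ implies
$$F_{s,L}(\lambda')\le F_{s,L}(\lambda)-\tfrac Y2(\lambda'-\lambda)^2 .$$
The difference $G(\lambda'):=F_{t,2^{-j}L}(\lambda')-F_{s,L}(\lambda')=\lambda'\log(s/t)-j\bar\mu(\lambda')$ has slope in $[-Aj,Aj]$. Thus
$$F_{t,2^{-j}L}(\lambda')\le F_{s,L}(\lambda)+G(\lambda)+Aj\,|\lambda'-\lambda|-\tfrac Y2(\lambda'-\lambda)^2\le F_{s,L}(\lambda)+G(\lambda)+\tfrac12 .$$

For the third, the slope of $F_{s,L}$ is at least $\log(L/s)+Y\ge Y-Aj>0$.

For the fourth, the last term of $F_{s,L}$ is at most $2Y$. The function $\beta\bar\mu(\lambda)-\lambda$ is nonincreasing beyond $\lambda^*$, so it is at most $\tau(r,\delta)$ by (2). $\square$

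**Proposition 9.** *Let $\Gamma:=16Aj/\eta$ and $L>0$. If $2^b\ge\Gamma^hc(|v|,L)$, then a regular call $\mathrm{Count}(v,b)$ returns at least $(1-4\eta)^h\min\{|v|,L\}$.*

*Proof.* The statement is clear if $v$ is known or $L<1$. Otherwise, we use induction on $h$. Put $s=|v|$ and $\rho=(1-4\eta)^{h-1}$. Since $(1-2\eta)(1-\eta)^2\ge1-4\eta$, it suffices to show that
$$J\ge(1-\eta)^2\rho\min\{s,L\}. \tag{9}$$
We may therefore assume $J<\rho L$. Call a threshold $t>0$ *visible* if
$$f(t)\,2^b\ge4\,\Gamma^{h-1}c(t,2^{-j}L).$$

*Step 1: every visible $t$ satisfies*
$$\hat f(\rho t)\ge(1-\eta)f(t). \tag{10}$$

Choose the integer $a$ with $1\le2^af(t)<2$. A positive $f(t)$ is at least $2^{-j}$, so $a\le j$. Visibility gives $2^{b-a}\ge2\Gamma^{h-1}c(t,2^{-j}L)\ge1$, so round $a$ is executed.

Consider a sample $u$ of this round with $|u|\ge t$ that is active in stage $i$. By Proposition 8.1,
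$$2^{b-a+i}\ge\Gamma^{h-1}c\big(|u|,2^{i+1-j}L\big).$$
By induction, its score after this stage is at least $\rho\min\{t,2^{i+1-j}L\}$.

Suppose that it is deactivated in stage $i$ with a score below $\rho t$. Then its score is at least $\rho2^{i+1-j}L$. So are the scores of the $K2^{a-i-1}\ge K/2$ samples that remain active. Hence $\hat f\ge2^{-i-1}$ on $(0,\rho2^{i+1-j}L]$, which gives $J\ge\rho L$, contrary to our assumption.

It follows that all $n_a^*(t)$ samples with $|u|\ge t$ end with a score of at least $\rho t'$, where $t':=\min\{t,2^{a+1-j}L\}$. By (7), their number is at least $(1-\eta)K2^af(t)\ge K/2$. Therefore $\hat f(\rho t')\ge(1-\eta)f(t)$. If $t'<t$, then
$$J\ge2^j\rho t'(1-\eta)f(t)\ge2(1-\eta)\rho L\ge\rho L,$$
which is again excluded. Thus $t'=t$, and (10) holds.

*Step 2: enough thresholds are visible.*

Let $\lambda$ maximize $F_{s,L}$, and let $t_0=\alpha^js$. By the assumption on $b$ and Proposition 8.2, every invisible $t\in[t_0,s]$ satisfies
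$$f(t)\le\frac8\Gamma\,2^{-j\bar\mu(\lambda)}\Big(\frac st\Big)^\lambda. \tag{11}$$
Note also that $\int_{t_0}^sdt/t\le Aj$.

First suppose that $L\ge t_0$. Then $\bar\mu(\lambda)=1$ by Proposition 8.3, and (11) gives $2^jf(t)\le8s/(\Gamma t)$. The invisible thresholds in $[t_0,s]$ thus contribute at most $8Ajs/\Gamma=\eta s/2$ to (6). The thresholds below $t_0$ contribute $(2\alpha)^js\le\eta s/2$. Hence the visible thresholds contribute at least $(1-\eta)s$, and (10) yields
$$J=2^j\rho\int_0^\infty\hat f(\rho t)\,dt\ge(1-\eta)^2\rho s .$$

Now suppose that $L<t_0$. If no $t\in[t_0,s]$ were visible, then $f(t_0)=1$ and (11) would give
$$\mathbb E\Big(\frac{|u|}s\Big)^\lambda=\Big(\frac{t_0}s\Big)^\lambda f(t_0)+\int_{t_0}^s\lambda\Big(\frac ts\Big)^\lambda f(t)\,\frac{dt}t\le\frac{8(1+Aj)}\Gamma\,2^{-j\bar\mu(\lambda)}<2^{-j\mu(\lambda)},$$
contradicting (5). So some $t\ge t_0>L$ is visible. Since $f(t)\ge2^{-j}$, (10) yields
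$$J\ge2^j\rho t\,(1-\eta)f(t)\ge(1-\eta)\rho L .$$
In both cases, (9) holds. $\square$

### 4.3 Accuracy Result

**Theorem 10.** *For each $\delta$, there is an online estimator, independent of $r$, with the following property. On every $r$-balanced tree, with probability $1-o(1)$,*
$$E(\hat m_k,m)\le(1+o(1))\,m^\delta\qquad\text{for all }k\ge m^{\tau(r,\delta)}\,2^{O(\log^{2/3}m\,\log\log m)}.$$
*For fixed $r$ and $\delta$, the asymptotic terms are uniform over these trees as $m\to\infty$.*

*Proof.* Dive to any leaf, and let $d_0=\Theta(\log m)$ be its depth. Set
$$j=\lceil d_0^{1/3}\rceil,\qquad\eta=d_0^{-2},\qquad K=2d_0^6 .$$
These parameters are admissible for large $m$. Run $\mathrm{Count}(\text{root},b)$ for $b=0,1,2,\dots$. After each move, solve one further open node chosen by an arbitrary rule, and stop when the search ends. Let $\hat N_k$ be the largest value returned at the root when $k$ nodes are solved, or 1 if there is none. Report $\hat m_k=(2\hat N_k)^{1+\delta}$.

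At most $m$ moves are made, so at most $m+1$ invocations start at nodes that are not known. We may draw the random bits for the samples of an invocation when it starts. By (8), each invocation is atypical with probability $e^{-\Omega(\log^2m)}$. Hence all completed calls are regular with probability $1-o(1)$. On this event, $\hat N_k\le N$ for all $k$ by Proposition 7.

At the root, we can take $h=O(\log^{2/3}m)$. Then $(1-4\eta)^h=1-o(1)$ and
$$(\Gamma\Lambda)^h\,2^{2Y}=2^{O(\log^{2/3}m\,\log\log m)}.$$
Let $b$ be the first budget with $2^b\ge\Gamma^hc(N,N^\beta)$. By Propositions 7 and 8.4, all calls up to this budget make at most $4(\Gamma\Lambda)^h2^{2Y}N^{\tau(r,\delta)}$ moves in total. Each move accounts for at most two solved nodes. Afterwards, Proposition 9 gives
$$(1-o(1))N^\beta\le\hat N_k\le N .$$
Since $\beta(1+\delta)=1-\delta$ and $m=2N-1$, the claim follows. $\square$

**Remarks.** Apart from solving nodes, the estimator spends amortized time polynomial in $\log m$ per move. For mixed-binary programs, it therefore matches the exponent in both parts of Theorem 5.

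If $r$ is known, the estimator can also recognize when it has reached relative error $o(1)$. Compute a valid $h=O(\log^{2/3}m)$ from $r$ and $d_0$. Stop at the first $b$ whose result $\hat N$ satisfies $2^b\ge\Gamma^h2^{2Y}(2\hat N)^\theta$. On the event that all calls are regular, this happens after at most $m^{\theta+o(1)}$ nodes. If $N\ge2\hat N$, Propositions 8 and 9 with $L=2\hat N$ would give the contradiction $\hat N\ge(1-o(1))2\hat N$. Hence $N<2\hat N$, and the same propositions with $L=N$ give $\hat N\ge(1-o(1))N$.

## 5 Comparison with Earlier Estimation Methods

We first show that the threshold in Theorem 6 is attained by a single *dive*, i.e., by uniformly random moves from the root to a leaf.

**Proposition 11.** *Let $D$ be the depth reached by a dive in an $r$-balanced tree. With probability $1-o(1)$, the estimate $\hat m=2^{(1+\delta_r)D}$ satisfies $E(\hat m,m)\le m^{\delta_r+o(1)}$.*

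*Proof.* Along any path $v_0,\dots,v_D$ from the root to a leaf,
$$\log N=\sum_{i<D}\log\frac{|v_i|}{|v_{i+1}|}. \tag{12}$$
The sum has $O(\log N)$ bounded terms. If $v_i$ splits its leaves in proportions $p$ and $1-p$, the conditional mean of the $i$th term is $-\frac12\log(p(1-p))\in[1,\kappa_r]$. By Azuma's inequality, with probability $1-o(1)$ the sum is within $o(\log N)$ of the sum of these means. Thus
$$(1-o(1))\log N/\kappa_r\le D\le(1+o(1))\log N.$$
It remains to note that $(1+\delta_r)/\kappa_r=1-\delta_r$. $\square$

Knuth's method averages $2^{D+1}-1$ over independent dives. The tree weight $\omega$ is the sum of $2^{-\text{depth}}$ over the solved leaves, and [9] derives from it the estimate $k/\omega$. One simple tree separates both from Theorem 10.

**Proposition 12.** *Consider the $r$-balanced tree with $N$ leaves in which every node with $s\ge2$ leaves has a light child with $\lceil\alpha s\rceil$ leaves, and let $N\to\infty$.*

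1. *For fixed $\varepsilon>0$, Knuth's estimate from a prescribed number of at most $m^{1/H(\alpha)-1-\varepsilon}$ dives is $o(m)$ with probability $1-o(1)$.*
2. *For fixed $i$, depth-first search that takes light children first has a step $k=(1+o(1))\alpha^im$ at which $k/\omega=(1+o(1))(2\alpha)^im$.*

*Proof.* The first statement follows the argument of [4]. Apply (12) to the path to a uniformly random leaf. At a node with $s$ leaves, the conditional mean of the next term is $H(\alpha)+O(1/s)$, and these error terms sum to $O(1)$ along any path. By Azuma's inequality, all but $o(N)$ leaves have depth $(1+o(1))\log N/H(\alpha)$. A dive reaches one of these leaves with probability at most $N^{1-1/H(\alpha)+o(1)}$, so with probability $1-o(1)$ none of the dives does. Each of the other $o(N)$ leaves contributes less than 2 to the expectation of the estimate. Markov's inequality gives the claim.

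For the second statement, consider the step at which the search finishes the subtree reached by $i$ light steps. This subtree has $\alpha^iN+O(1)$ leaves, and $\omega=2^{-i}$ at that step. $\square$

Table 1 lists the resulting exponents. A value above 1 means that solving the whole tree is cheaper than sampling it.

**Table 1:** Worst-case exponents on $r$-balanced trees, rounded.

| $r$ | Optimal number of nodes, $\theta(r)$ | Lower bound for Knuth's dives, $1/H(\alpha)-1$ | Error threshold for polynomial time, $\delta_r$ |
|---:|---:|---:|---:|
| 2 | 0.021 | 0.089 | 0.041 |
| 10 | 0.174 | 1.28 | 0.285 |
| 100 | 0.394 | 11.5 | 0.539 |
| 1000 | 0.530 | 86.7 | 0.666 |

## 6 Conclusion and Outlook

We determined the trade-off between solved nodes and estimation error, up to factors $m^{o(1)}$, for $r$-balanced trees that do not depend on the search order. For every fixed $r$, a vanishing fraction of the search suffices for an asymptotically exact estimate. No progress measure, forecast or learned model based on the search state can improve the exponent $\theta(r)$. Under randomized SETH, neither can features computed from the instance in polynomial time per node.

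The results are asymptotic. The factor $m^{o(1)}$ in Theorem 10 is large, and we have not tested the estimator in a solver. Practical trees also contain some very uneven splits, and they change with incumbents and pseudocosts. These features leave the lower bounds for plain B&B intact, but they fall outside the guarantee of Theorem 10.

Two extensions appear worthwhile. One is to reduce the factor $m^{o(1)}$ to a power of $\log m$. The other is to replace the even split by a predicted split, for example one derived from dual bound gains [14, 2], and to find the exponent when only the error of that prediction is bounded.
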